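# Near-Minimax Decisions for All Separable Losses Under Arbitrarily Structured Incompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an observation has been coarsened by an unknown mechanism, the minimax way to update probabilities generally depends on the loss function. We determine how much must be given up to remove this dependence. For every finite problem whose messages contain at most $k$ outcomes, we compute in polynomial time one update that is within a factor $O(\sqrt{\log k})$ of minimax for all separable proper losses at once. This order is optimal, whereas the maximum entropy update can lose a factor of order $k$. For symmetric losses that need not be separable, no bound in terms of $k$ exists. The existence of the update extends to all 2-alternating upper probabilities on finite spaces, including those given by belief functions.

**Keywords:** Coarse data · Minimax decision making · Loss invariance · Proper scoring rules · Choquet capacities

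## 1 Introduction

Consider a decision maker who knows the distribution of an outcome $X$, and who is then told only that $X$ lies in some set $Y$, the *message*. She knows which messages are possible, but not the mechanism that selects one. What should she now believe about $X$?

In the Monty Hall puzzle, the messages are $\{1,2\}$ and $\{2,3\}$, and the quizmaster is free to choose between them when the prize is behind door 2. A contestant who guards against the worst quizmaster gives probability $1/3$ to door 2, whether she is judged by logarithmic or by Brier loss. Such *loss invariance* is what allows us to read her answer as a belief, to be used for decisions that she has not yet been asked to make.

Van Ommen, Koolen and Grünwald [19] give efficient algorithms for the case where the messages are the edges of a tree. Thanks to loss invariance, one run of their algorithm serves all symmetric losses. Unfortunately, this property is essentially confined to graphs and matroids [18]. For other message structures, the theory supplies a separate answer for each loss.

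In this paper, we show that an approximate form of loss invariance holds for *every* finite message structure, and we find the exact order of the approximation factor. We work with the separable proper losses, which include logarithmic loss, Brier loss, the Tsallis scores and cost-sensitive set prediction. If no message has more than $k$ outcomes, a single efficiently computable update is within a factor $O(\sqrt{\log k})$ of minimax for all of these losses. The factor does not depend on the number of outcomes, the number of messages or the distribution of $X$, and its order cannot be improved.

To see why a new update is needed, take a show with 102 doors. The prize is behind door 1 or door 2 with probability almost $1/2$ each, and the other doors share the tiny remainder equally. The messages are $\{1,2\}$ and $\{1,3,4,\dots,102\}$. After the second message, the minimax update for logarithmic loss gives each of the hundred unlikely doors a probability just above $1/200$. Now let the contestant open as many doors as she likes, for a fee of $1/200$ of the prize per door. She will pay for all of them. If the quizmaster uses the second message whenever he can, she loses almost 50 times as much as necessary. Assuming a different mechanism is not the remedy either: in some problems, conditioning under *any* fixed mechanism loses a factor $\Omega(\log k/\log\log k)$.

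The closest earlier work is [17–19], which treats exact loss invariance and the computation of exact solutions; the failures of naive conditioning are discussed in [9]. A classical relative is the theorem of Huber and Strassen [10], by which two hypotheses described by 2-alternating capacities have one least favourable pair for all error costs. A similar invariance holds in binary adversarial classification [5]. For three or more hypotheses, least favourable distributions generally depend on the loss [4]. Our results give an approximate substitute, for a fixed prior, a finite observation space and separable losses. Omniprediction [6] and U-calibration [12] also seek one forecast for many losses, but they compare it with a benchmark on the same data. In our setting the mechanism is never learned, and each loss has its own worst case.

Several ideas in the proofs come from elsewhere. We decompose losses as in Schervish [15], use the nested minimizers of Huber and Strassen [10], and build nested sets by doubling, as in incremental approximation [13]. The minimax argument at the centre of our proof is inspired by stable lotteries in social choice [1, 2], and the square-root tradeoff resembles that of universal set cover [11].

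Section 2 sets up the problem. Section 3 states the results for coarse observations. Section 4 describes the algorithm in the wider setting of capacities. The proofs are collected in the appendix.

## 2 Preliminaries

A *coarse data problem* consists of a finite set $\mathcal X$ of outcomes, a family $\mathcal Y$ of nonempty subsets covering $\mathcal X$, and a positive distribution $p$ on $\mathcal X$. Throughout, every message has at most $k$ outcomes, and some message has at least two. A *mechanism* is a distribution $P$ on the pairs $(x,y)$ with $x\in y$ whose marginal on $\mathcal X$ is $p$. A *strategy*, or update, $Q$ assigns a distribution $Q_y$ on $\mathcal X$ to each message.

For a threshold $t\in(0,1)$ and a distribution $R$ on $\mathcal X$, define
$$L_t(x,R)=(1-t)\,\mathbf 1\{R(x)\le t\}+t\,\bigl|\{x'\ne x: R(x')>t\}\bigr|. \tag{1}$$
Here the decision maker *shortlists* the outcomes with probability above $t$. She pays $1-t$ for a *miss* of the true outcome, and $t$ for each *false alarm*. A *separable proper loss* is a mixture
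$$L_\mu=\int L_t\,d\mu(t),$$
where $\mu$ is a nonzero measure on $(0,1)$ with $\int t(1-t)\,d\mu<\infty$. The choices $d\mu=dt/t$, $\,2\,dt$ and $t^{\alpha-2}dt$ (with $\alpha>0$) give logarithmic loss, Brier loss and the Tsallis scores. A subscript $t$ in place of $\mu$ always refers to the unit mass $\delta_t$.

Put $\phi_t(a)=\min\{(1-t)a,\ t(1-a)\}$ and $\phi_\mu=\int\phi_t\,d\mu$. The generalized entropy [8] of $L_\mu$ is $\sum_x\phi_\mu(R(x))$. Every nonzero continuous concave $\phi$ with $\phi(0)=\phi(1)=0$ occurs in this way, with $\mu=-\phi''$. We write
$$H_\mu(P)=\sum_yP(y)\sum_x\phi_\mu(P(x\mid y)),\qquad V_\mu=\max_PH_\mu(P),\qquad W_\mu(Q)=\max_P\mathbf E_P\,L_\mu(X,Q_Y).$$

Any rule for choosing shortlists has expected cost at least $H_t(P)$ at threshold $t$. We can therefore bound $V_\mu$ from above by the worst-case cost of any shortlists we care to specify. The value $V_\mu$ is also the infimum of $W_\mu$ over randomized strategies (Lemma 1). For a randomized strategy, the mechanism is chosen without seeing the random draw.

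The *price* of a strategy $Q$ is
$$\sup_\mu\ W_\mu(Q)/V_\mu .$$
It compares $Q$ with a decision maker who knows the loss in advance.

Finally, let $q$ maximize $\sum_xp_x\log q_x$ subject to $\sum_{x\in y}q_x\le1$ for all $y$, and let $\lambda_y$ be the Lagrange multipliers. Then $P(x,y)=q_x\lambda_y$ is a mechanism with $P(x\mid y)=q_x$ whenever $x\in y$ and $P(y)>0$. This $q$ is the *RCAR vector* of [18], and $P$ maximizes the conditional Shannon entropy. We refer to conditioning under $P$ as the *RCAR update*.

## 3 Coarse Observations and the Price of Loss Invariance

### 3.1 Matching Bounds

Our main result consists of the following two theorems.

**Theorem 1.** *Every coarse data problem with messages of size at most $k$ has a deterministic strategy $Q$ such that, for all separable proper losses $L_\mu$,*
$$W_\mu(Q)\le 242\,\Bigl\lceil\sqrt{3\log_2k}\,\Bigr\rceil\,V_\mu .$$
*Given the list of messages and a rational $p$, such a strategy can be computed in time polynomial in the length of the input.*

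**Theorem 2.** *For each prime $d\ge5$ there is a coarse data problem with messages of size at most $4^{d^2}$ in which every strategy, randomized or not, has price at least $(d-1)/17$.*

By Bertrand's postulate, the best price that can be guaranteed for messages of size at most $k$ is thus $\Theta(\sqrt{\log k})$. We have not optimized the constants.

Theorem 1 also covers 0-1 loss, with an extra factor 2. Guessing the most probable outcome costs at most $2L_{1/2}$, while $H_{1/2}(P)$ is at most the Bayes error under $P$.

The algorithms of [19] compute a mechanism that is maximin for all symmetric losses. This has an approximate counterpart as well, with a different factor.

**Theorem 3.** *Every coarse data problem with messages of size at most $k$ has a mechanism $P$ with $H_\mu(P)\ge V_\mu/(6+3\ln k)$ for all separable proper losses. Conversely, for each $N\ge2$ there is a problem with $k=2^N+1$ in which every mechanism has $H_t(P)\le 3V_t/N$ for some $t$.*

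### 3.2 Other Updates and Other Losses

None of the familiar ways of updating attains the order in Theorem 1.

**Theorem 4.**

1. *Naive conditioning, $Q_y(x)=p_x/\sum_{x'\in y}p_{x'}$ for $x\in y$, has unbounded price over problems with $k=2$.*
2. *For each $k\ge3$ there is a problem in which the RCAR update has price at least $(k-1)/3$.*
3. *For each $N\ge2$ there is a problem with $k=N^N+1$ in which, for every mechanism $P$, the strategy $Q_y=P(\cdot\mid y)$ has price at least $N/4$.*

By the third part, an update of optimal order cannot in general be the Bayesian posterior under any mechanism.

For graphs, loss invariance requires only symmetry of the loss. As soon as messages may have three outcomes, symmetry is no longer enough, even for an approximate result.

**Theorem 5.** *For each $N\ge2$ there are a problem with $N$ messages of size three and $N+1$ bounded proper losses with permutation-invariant entropies, such that every strategy, randomized or not, has worst-case loss at least $\sqrt N/3$ times the minimax value for one of these losses.*

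## 4 Generalization to Capacities

Now let $\mathcal X$ and $\mathcal Y$ be arbitrary finite sets. A *2-alternating capacity* is a monotone submodular set function $v$ on $\mathcal X\times\mathcal Y$ with $v(\emptyset)=0$ and $v(\mathcal X\times\mathcal Y)=1$. We call a distribution $P$ a mechanism if $P(D)\le v(D)$ for all $D$.

Let $\mathcal R$ be the set of pairs $e$ with $v(\{e\})>0$. We write $x\in y$ for $(x,y)\in\mathcal R$, and discard messages that contain no outcome. With this reading, the conventions on $k$ and the definitions of $H_\mu$, $V_\mu$, $W_\mu$ and the price carry over from Sect. 2.

The setting includes the following.

- Coarse data problems. Here $v(D)$ is the probability of the outcomes $x$ such that $(x,y)\in D$ for some $y\ni x$.
- Any belief function on $\mathcal X\times\mathcal Y$, with $v$ its plausibility. In particular, the marginal of $X$ may be imprecise.
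- Robust testing of $k$ hypotheses with prior $p$, where hypothesis $x$ is described by a 2-alternating capacity $v_x$ on $\mathcal Y$. Here $v(D)=\sum_xp_xv_x(\{y:(x,y)\in D\})$.

**Theorem 6.** *Let $v$ be a 2-alternating capacity on a finite set $\mathcal X\times\mathcal Y$ with at most $k$ outcomes in each message. Algorithm 1 returns a strategy with price at most $242\lceil\sqrt{3\log_2k}\,\rceil$. There is also a mechanism $P$ with $H_\mu(P)\ge V_\mu/(6+3\ln k)$ for all separable proper losses.*

### 4.1 Description of the Algorithm

An *array* is a nonnegative function on $\mathcal R$. We identify a set $S\subseteq\mathcal R$ with its indicator, and write $\bar S=\mathcal R\setminus S$. The capacity extends to arrays by the standard formula [10, 14]
$$v(u):=\max_P\mathbf E_Pu=\int_0^\infty v(\{u>s\})\,ds. \tag{2}$$
Define
$$u^\Sigma(x,y)=\sum_{x'\in y,\ x'\ne x}u(x',y),\qquad g(u)=v(u^\Sigma).$$
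Both $v$ and $g$ are monotone, subadditive and positively homogeneous. For a set $S$, put $\Gamma_jS=\{\mathbf 1_S^\Sigma\ge j\}$ and $h(S)=v(\Gamma_1S)$.

A set $S$ specifies a shortlist for every message. In the worst case, its probability of a miss is $v(\bar S)$, its expected number of false alarms is $g(S)$, and its probability of at least one false alarm is $h(S)$.

The algorithm combines three arrays. Each causes few misses, and hence so does their minimum. The first ensures that the probabilities sum to at most one. The second controls false alarms at high thresholds, and the third at low thresholds.

**The first array.** We call $q$ a *normalizer* if $\sum_{x\in y}q(x,y)\le1$ for all $y$, and some mechanism $P^*$ satisfies
$$(1-t)\,v(\{q\le t\})\le2H_t(P^*)\quad\text{for all }t\in(0,1). \tag{3}$$
Any minimax strategy for logarithmic loss is a normalizer (Lemma 3).

**The second array.** Let
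$$F_t(S)=(1-t)v(\bar S)+t\,h(S),\qquad F(t)=\min_SF_t(S).$$
There is an array $r$ such that $\{r>t\}$ minimizes $F_t$ for every $t$ (Lemma 4).

**The third array.** This is the main part of the construction. Put
$$\theta=\bigl\lceil\sqrt{3\log_2k}\,\bigr\rceil,\qquad \beta=2^{\theta^2},\qquad \delta=\min_{e\in\mathcal R}v(\{e\}).$$
Let $\ell_0$ be the largest integer with $8\cdot2^{\ell_0}<\delta$. For each *level* $\ell\in\{\ell_0,\dots,0\}$, define
$$\mathcal C_\ell=\{s\in[0,1]^{\mathcal R}:v(1-s)\le2^\ell\},\qquad G_\ell=\min_{s\in\mathcal C_\ell}g(s).$$
Thus $\mathcal C_\ell$ is the convex set of fractional shortlists with miss budget $2^\ell$. The numbers $G_\ell$ are nonincreasing in $\ell$, and $G_0=0$.

Group the levels with $G_\ell>0$ into *windows* $J_j=\{\ell:\beta^j\le G_\ell<\beta^{j+1}\}$, for $j\in\mathbb Z$. For a window $J$, let $\mathcal B_J$ be the set of $w\in[0,\infty)^J$ for which there are *witnesses* $s_\ell\in\mathcal C_\ell$ with $g(\sum_{\ell\in J}w_\ell s_\ell)\le1$. Define
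$$\Omega_w(\ell)=\sum_{\ell'\in J,\ \ell'\le\ell}w_{\ell'},\qquad \Psi(w^*,w)=\sum_{\ell\in J}w_\ell G_\ell\,\bigl(1-\theta G_\ell\Omega_{w^*}(\ell)\bigr)_+ .$$
One may think of $w$ as the weight that a loss puts on the various levels. Then $\Psi(w^*,w)$ measures the part of $w$ that is left unprotected by a solution designed for $w^*$.

---

**Algorithm 1:** One update for all separable losses

1. Find a normalizer $q$ and the array $r$. Put $\rho=\min(q,r)$.
2. For each level $\ell$, find $s^\circ_\ell\in\mathcal C_\ell$ with $g(s^\circ_\ell)=G_\ell$.
3. For each nonempty window $J$, find $w^*\in\mathcal B_J$ minimizing $\max_{w\in\mathcal B_J}\Psi(w^*,w)$, together with witnesses $s^*_\ell$ for $w^*$. For levels in no window, put $s^*_\ell=1$.
4. With division by zero giving $\infty$, put
$$K_\ell=\bigcap_{\ell'\le\ell}\bigl(\{s^\circ_{\ell'}\ge\tfrac12\}\cap\{s^*_{\ell'}\ge\tfrac12\}\bigr),\qquad \tau(e)=\max\{\theta2^\ell/G_\ell:e\in K_\ell\}.$$
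5. If a message has one outcome, give that outcome probability 1. For every other message $y$:
   - Choose $z\in y$ maximizing $\rho(z,y)$, and any other $z'\in y$.
   - Put $Q_y(z)=\rho(z,y)$, and $Q_y(x)=\min\{\rho(x,y),\tau(x,y)\}$ for the remaining $x\in y$.
   - Raise $Q_y(z)$ and then $Q_y(z')$, never raising an entry above $1/2$, until the entries sum to 1.

---

The last step can always be completed. The initial entries sum to at most 1, and the sum is at least 1 once two entries are at least $1/2$.

### 4.2 Polynomial-Time Implementation for Coarse Data

In a coarse data problem, $v(u)=\sum_xp_x\max_{y\ni x}u(x,y)$ and $\delta=\min_xp_x$. There are $O(1+\log(1/\delta))$ levels, and steps 2 and 3 become linear programs of polynomial size. The array $r$ comes from parametric submodular minimization. The RCAR vector may be irrational, but the factor 2 in (3) lets us use a rational approximation of it as the normalizer. The proof of Theorem 1 gives the details.

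## 5 Conclusion

Exact loss invariance is a property of special message structures, but for separable proper losses an approximate version holds for all finite ones. With messages of size at most $k$, the worst-case factor is $\Theta(\sqrt{\log k})$ for the decision maker's update and $\Theta(\log k)$ for the opponent's mechanism. The same orders hold for 2-alternating capacities on finite spaces. Our constants are too large to be informative for small messages, and it would be interesting to know the exact price for $k=3$.

## Appendix

We first prove Theorem 6, from which Theorem 1 and the first part of Theorem 3 follow. Lemmas 1–6 are stated in the setting of Sect. 4.

Write $\Lambda=\sum_{j=1}^{k-1}1/j$. Then $\Lambda\le1+\ln k\le\theta^2$, $\ k\Lambda^2\le k^3\le\beta$, and $\theta\ge2$. We take $0\cdot\infty=0$. We use the minimax theorem in this form [16]: infimum and supremum may be exchanged for a continuous convex-concave function on a product of two convex subsets of Euclidean spaces, one of which is compact.

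**Lemma 1.** *For every $\mu$, the value $V_\mu$ is the infimum of $W_\mu$ over randomized strategies. Moreover, there are sets $S_t\subseteq\mathcal R$, decreasing in $t$, with*
$$\int(1-t)v(\bar S_t)\,d\mu\le3V_\mu,\qquad g\Bigl(\int t\,\mathbf 1_{S_t}\,d\mu\Bigr)\le3V_\mu. \tag{4}$$

*Proof.* Every strategy has expected loss at least $H_\mu(P)$ under $P$, so $W_\mu\ge V_\mu$.

Consider the strategies for which each $Q_y$ is positive exactly on the outcomes in $y$. Their losses on $\mathcal R$ are finite. Reporting $a'$ for an outcome whose conditional probability is $a$ increases the conditional expected loss by $\int_{[a\wedge a',\,a\vee a')}|t-a|\,d\mu$, which tends to 0 as $a'\to a$. Hence $H_\mu(P)$ is the infimum of the expected loss over these strategies. The minimax theorem, applied to the convex hull of their loss arrays, gives the first claim.

Some mechanism is positive on all of $\mathcal R$, so $V_\mu>0$. Choose a finite mixture of strategies whose expected loss array $u$ has $v(u)\le\frac32V_\mu$. Let $\sigma(x,y)$ be a median of $Q_y(x)$ under this mixture, and put $S_t=\{\sigma>t\}$. If $(x,y)\in S_t$, then $Q_y(x)>t$ with probability at least $1/2$. Otherwise, $Q_y(x)\le t$ with probability at least $1/2$. Therefore
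$$\int(1-t)\mathbf 1_{\bar S_t}\,d\mu+\Bigl(\int t\,\mathbf 1_{S_t}\,d\mu\Bigr)^{\Sigma}\le2u.$$
Apply $v$ to each of the two terms. By (2), $v$ is additive on nonnegative combinations of nested sets, which gives (4). ∎

**Lemma 2.** *If the sets $S_i$ are nested, $w_i\ge0$ and $u=\sum_iw_i\mathbf 1_{S_i}$, then*
$$\sum_iw_ih(S_i)\le g(u),\qquad \sum_iw_ig(S_i)\le\Lambda\,g(u).$$

*Proof.* For fixed $j$, the sets $\Gamma_jS_i$ are nested, and $j\mathbf 1_{\Gamma_jS}\le\mathbf 1_S^\Sigma$. So (2) gives
$$\sum_iw_iv(\Gamma_jS_i)=v\Bigl(\sum_iw_i\mathbf 1_{\Gamma_jS_i}\Bigr)\le g(u)/j.$$
The case $j=1$ is the first claim. For the second, sum over $j$ and use $g(S)=\sum_{j=1}^{k-1}v(\Gamma_jS)$. ∎

Since $\mathcal R$ is finite, Lemma 2 also applies to integrals over nested families.

**Lemma 3.** *A minimax strategy $Q^*$ for logarithmic loss exists, and $q^*(x,y)=Q^*_y(x)$ is a normalizer. In a coarse data problem, so is the RCAR array $q^*(x,y)=q_x$. In both cases, any array $q\le q^*$ whose odds $q/(1-q)$ are at least half those of $q^*$ is also a normalizer.*

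*Proof.* The worst-case logarithmic loss is lower semicontinuous on the compact set of strategies, so it has a minimizer $Q^*$. By Lemma 1 and convexity of the loss, the minimum equals $H_{\log}(P^*)$ for a maximin mechanism $P^*$. Thus both inequalities in
$$H_{\log}(P^*)\le\mathbf E_{P^*}[-\ln q^*]\le v(-\ln q^*)$$
are equalities.

The first equality gives $q^*(x,y)=P^*(x\mid y)$ whenever $P^*(y)>0$. The second says that
$$\int_0^1\bigl[v(\{q^*\le t\})-P^*(q^*\le t)\bigr]\frac{dt}t=0.$$
The bracket is a nonnegative right-continuous step function, so it vanishes for all $t\in(0,1)$. For the RCAR array and its mechanism, both of these conclusions are immediate, because $q^*$ does not depend on $y$. In either case,
$$(1-t)v(\{q^*\le t\})=(1-t)P^*\bigl(P^*(X\mid Y)\le t\bigr)\le H_t(P^*).$$

For the last claim, put $t'=2t/(1+t)$. Then $\{q\le t\}\subseteq\{q^*\le t'\}$, $\ 1-t=(1+t)(1-t')$, and $(1+t)\phi_{t'}\le2\phi_t$. Together these give (3). ∎

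**Lemma 4.** *There is an array $r$ such that $\{r>t\}$ minimizes $F_t$ for every $t\in(0,1)$. Further, $\int F\,d\mu\le6V_\mu$ for every $\mu$. For $t\le1/2$ and every mechanism $P$,*
$$F(1-t)\le2F(t),\qquad H_{1-t}(P)\le2H_t(P).$$

*Proof.* The map $\Gamma_1$ preserves unions, so $h$ is monotone and submodular. Hence $f_\lambda(S)=v(\bar S)+\lambda h(S)$ is submodular for $\lambda>0$, and it has a smallest minimizer. Let $I$ and $I'$ be the smallest minimizers for $\lambda<\lambda'$. Then
$$f_\lambda(I\cup I')+f_{\lambda'}(I\cap I')\le f_\lambda(I)+f_\lambda(I')+(\lambda'-\lambda)h(I')=f_\lambda(I)+f_{\lambda'}(I').$$
So $I\cap I'$ minimizes $f_{\lambda'}$, and $I'\subseteq I$. Taking $\lambda=t/(1-t)$, we see that the smallest minimizers $I_t$ of $F_t$ decrease with $t$.

Put $r(e)=\sup\{t:e\in I_t\}$, with $\sup\emptyset=0$. The set $\{r>t\}$ equals $I_{t'}$ for all $t'$ slightly above $t$, so it minimizes $F_t$ by continuity.

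With $S_t$ as in Lemma 1, Lemma 2 gives $\int F\,d\mu\le\int F_t(S_t)\,d\mu\le6V_\mu$.

Now let $t\le1/2$. Given $S$, let $S'=S\setminus\Gamma_1S$, which retains only the shortlists of size one. Then $\overline{S'}=\bar S\cup\Gamma_1S$ and $\Gamma_1S'\subseteq\bar S$. Therefore
$$F_{1-t}(S')\le t\bigl(v(\bar S)+h(S)\bigr)+(1-t)v(\bar S)\le2F_t(S).$$

Finally, consider the entries $a$ of a distribution. If $a\le1/2$, then $\phi_{1-t}(a)\le ta\le\phi_t(a)$. At most one entry exceeds $1/2$. For that entry, $\phi_{1-t}(a)=\phi_t(1-a)$, which by subadditivity is at most the sum of $\phi_t$ over the other entries. ∎

The next lemma is the source of the square root. It says that one nested family, using slightly larger budgets, competes with all others under all weightings.

**Lemma 5.** *The sets $K_\ell$ decrease with $\ell$ and satisfy $v(\bar K_\ell)\le8\cdot2^\ell$, $\ g(K_\ell)\le2G_\ell$ and $K_{\ell_0}=\mathcal R$. If $\ell$ ranges over some set of levels, $w_\ell\ge0$, and the sets $S_\ell$ are nested with $v(\bar S_\ell)\le2^\ell$, then*
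$$g\Bigl(\sum_\ell w_\ell\mathbf 1_{K_\ell}\Bigr)\le38\,\theta\;g\Bigl(\sum_\ell w_\ell\mathbf 1_{S_\ell}\Bigr).$$

*Proof.* For $s\in\mathcal C_\ell$ we have $\mathbf 1_{\{s\ge1/2\}}\le2s$ and $v(\{s<\frac12\})\le2\cdot2^\ell$. This gives the bounds on $g(K_\ell)$ and $v(\bar K_\ell)$. In particular $v(\bar K_{\ell_0})<\delta$, so $K_{\ell_0}=\mathcal R$.

*Step 1: one window.* Fix a nonempty window $J$. We show that
$$g\Bigl(\sum_{\ell\in J}w_\ell\mathbf 1_{K_\ell}\Bigr)\le12\,\theta\quad\text{for all }w\in\mathcal B_J. \tag{5}$$

Let $w\in\mathcal B_J$ have witnesses $s_\ell$. If $\Omega_w(\ell)>0$, the $w$-weighted average of the $s_{\ell'}$ with $\ell'\le\ell$ lies in $\mathcal C_\ell$. Hence
$$G_\ell\,\Omega_w(\ell)\le1\quad\text{for all }\ell\in J. \tag{6}$$
In the variables $u_\ell=w_\ell s_\ell$, membership of $\mathcal B_J$ is expressed by the polyhedral conditions
$$0\le u_\ell\le w_\ell,\qquad v(w_\ell-u_\ell)\le2^\ell w_\ell,\qquad g\Bigl(\sum_\ell u_\ell\Bigr)\le1. \tag{7}$$
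By (6) and (7), $\mathcal B_J$ is a polytope.

We next bound $\Psi(w,w)$. Only levels with $G_\ell\Omega_w(\ell)<1/\theta$ contribute. Split $J$ into $\theta^2$ classes according to the value of $\lfloor\log_2G_\ell\rfloor$. If $\ell$ is the largest contributing level in a class, then the whole class contributes at most $2G_\ell\Omega_w(\ell)<2/\theta$. So $\Psi(w,w)\le2\theta$.

The function $\Psi$ is convex in its first argument and linear in its second. By the minimax theorem, the vector $w^*$ of the algorithm satisfies
$$\max_{w\in\mathcal B_J}\Psi(w^*,w)=\max_{w\in\mathcal B_J}\min_{\tilde w\in\mathcal B_J}\Psi(\tilde w,w)\le\max_{w\in\mathcal B_J}\Psi(w,w)\le2\theta.$$

Call $\ell\in J$ *covered* if $\theta G_\ell\Omega_{w^*}(\ell)\ge1/2$. Given $w\in\mathcal B_J$, write $w=w'+w''$, where $w'$ is supported on the covered levels and $w''$ on the others. For the uncovered part,
$$g\Bigl(\sum_\ell w''_\ell\mathbf 1_{K_\ell}\Bigr)\le2\sum_\ell w''_\ell G_\ell\le4\Psi(w^*,w)\le8\theta.$$

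At a covered level, (6) gives $\Omega_{w'}(\ell)\le1/G_\ell\le2\theta\,\Omega_{w^*}(\ell)$. Since $\Omega_{w'}$ increases only at covered levels, $\Omega_{w'}\le2\theta\,\Omega_{w^*}$ at every level. If $\ell_e$ is the largest level with $e\in K_\ell$, then $\sum_{\ell\in J}w'_\ell\mathbf 1_{K_\ell}(e)=\Omega_{w'}(\ell_e)$, and likewise for $w^*$. Hence
$$g\Bigl(\sum_\ell w'_\ell\mathbf 1_{K_\ell}\Bigr)\le2\theta\,g\Bigl(\sum_\ell w^*_\ell\mathbf 1_{K_\ell}\Bigr)\le4\theta\,g\Bigl(\sum_\ell w^*_\ell s^*_\ell\Bigr)\le4\theta.$$
This proves (5).

*Step 2: combining the windows.* Let $w_\ell$ and $S_\ell$ be as in the lemma, and put $u=\sum_\ell w_\ell\mathbf 1_{S_\ell}$ and $b=g(u)$.

Set aside the levels with $\Lambda G_\ell\le g(S_\ell)$, which include all levels in no window. By Lemma 2, their contribution to the left side of the claim is at most
$$\frac2\Lambda\sum_\ell w_\ell g(S_\ell)\le2b.$$

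Let $u_j=\sum w_\ell\mathbf 1_{S_\ell}$ and $c_j=\sum w_\ell$, where both sums run over the remaining levels of $J_j$. By (5) and homogeneity, these levels contribute at most $12\theta\,g(u_j)$. It therefore suffices to prove $\sum_jg(u_j)\le3b$.

Let $U_j$ be the largest $S_\ell$ among the remaining levels in windows of index at most $j$, or the empty set if there are none. Put $Z_j=\Gamma_1U_j$. The sets $Z_j$ increase with $j$, and
$$v(Z_j)\le g(U_j)\le\Lambda\beta^{j+1}.$$
The array $u_j^\Sigma$ vanishes outside $Z_j$, and is bounded by both $u^\Sigma$ and $kc_j$. With $A_s=\{u^\Sigma>s\}$, we get
$$v(\{u_j^\Sigma>s\})\le\bigl[v(A_s\cap Z_j)-v(A_s\cap Z_{j-2})\bigr]+v(Z_{j-2}).$$
The brackets are nonnegative. They telescope separately over even and odd $j$, so their sum is at most $2v(A_s)$. Integrating over $0\le s\le kc_j$ and summing over $j$ gives
$$\sum_jg(u_j)\le2b+k\Lambda\sum_jc_j\beta^{j-1}\le2b+\frac{k\Lambda}\beta\sum_\ell w_\ell g(S_\ell)\le2b+\frac{k\Lambda^2}\beta\,b\le3b.$$
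Here we used $\beta^j\le G_\ell\le g(S_\ell)$ for $\ell\in J_j$, and then Lemma 2. ∎

**Lemma 6.** *For every $\mu$,*
$$\int_{t<1/2}v(\{\tau\le t\})\,d\mu+g\Bigl(\int_{t<1/2}t\,\mathbf 1_{\{\tau>t\}}\,d\mu\Bigr)\le(96+174\,\theta)V_\mu .$$

*Proof.* All integrals in this proof are over $t<1/2$. Take $S_t$ from Lemma 1, and put
$$a=\int v(\bar S_t)\,d\mu\le6V_\mu,\qquad b=g\Bigl(\int t\,\mathbf 1_{S_t}\,d\mu\Bigr)\le3V_\mu.$$
Let $\ell(t)$ be the smallest level with $tG_\ell<\theta2^\ell$, which exists because $G_0=0$. As $\theta2^\ell/G_\ell$ is nondecreasing in $\ell$, we have $\{\tau>t\}=K_{\ell(t)}$.

*Misses.* If $\ell(t)=\ell_0$, there are none. Otherwise, $\ell=\ell(t)$ satisfies $tG_{\ell-1}\ge\theta2^{\ell-1}$. By the definition of $G_{\ell-1}$, either $v(\bar S_t)>2^{\ell-1}$ or $g(S_t)\ge G_{\ell-1}$. In both cases,
$$v(\bar K_\ell)\le16\cdot2^{\ell-1}\le16\bigl(v(\bar S_t)+t\,g(S_t)/\theta\bigr).$$
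By Lemma 2, the first term of the claim is at most $16(a+\Lambda b/\theta)\le16(a+\theta b)$.

*False alarms.* If $v(\bar S_t)>2^{\ell(t)}$, then
$$t\,g(K_{\ell(t)})\le2tG_{\ell(t)}\le2\theta\,v(\bar S_t).$$
Such thresholds contribute at most $2\theta a$.

Group the other thresholds by their level $\ell(t)$. For each nonempty group, let $w_\ell$ be the integral of $t\,d\mu$ over the group, and let $S_{(\ell)}$ be the smallest of its sets $S_t$. These sets are nested, $v(\bar S_{(\ell)})\le2^\ell$, and $g(\sum_\ell w_\ell\mathbf 1_{S_{(\ell)}})\le b$. By Lemma 5, these thresholds contribute at most $38\theta b$.

The total is $16a+2\theta a+54\theta b\le(96+174\theta)V_\mu$. ∎

*Proof (Theorem 6).* Messages with one outcome cause no loss. In any other message $y$, each $x\ne z$ has $\rho(x,y)\le1/2$ and $Q_y(x)\le1/2$. Also $Q_y(z)\ge\rho(z,y)$, with equality if $Q_y(z)>1/2$. Let $x$ be the true outcome.

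- For $t\ge1/2$, the inequality $Q_y(x)\le t$ implies $\rho(x,y)\le t$. The only possible false alarm is $z$, and it requires $r(z,y)>t$.
- For $t<1/2$, a miss implies $\rho(x,y)\le t$ or $\tau(x,y)\le t$. A false alarm $x'\notin\{z,z'\}$ requires $\tau(x',y)>t$. If $z$ or $z'$ is a false alarm, then $Q_y(x)<1-t$, so $\rho(x,y)\le1-t$ by the first case.

Hence $L_t(x,Q_y)$ is at most the value at $(x,y)$ of the array
$$(1-t)\mathbf 1_{\{\rho\le t\}}+t\,\mathbf 1_{\Gamma_1\{r>t\}}+\mathbf 1\{t<\tfrac12\}\Bigl(2t\,\mathbf 1_{\{\rho\le1-t\}}+\mathbf 1_{\{\tau\le t\}}+t\,\mathbf 1^\Sigma_{\{\tau>t\}}\Bigr).$$
Integrate against $\mu$, apply $v$, and use subadditivity. By (3) and Lemma 4, the first two terms give at most
$$\int\bigl(2H_t(P^*)+F(t)\bigr)\,d\mu\le8V_\mu,$$
and the third gives at most
$$2\int_{t<1/2}\bigl(2H_{1-t}(P^*)+F(1-t)\bigr)\,d\mu\le32V_\mu.$$
Lemma 6 bounds the last two. Altogether,
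$$W_\mu(Q)\le(136+174\theta)V_\mu\le242\,\theta\,V_\mu.$$

For the mechanism, note that $V_t\le(1-t)v(\bar S)+t\,g(S)$ for every set $S$. Lemmas 1 and 2 therefore give
$$\int V_t\,d\mu\le(3+3\Lambda)V_\mu\quad\text{for all }\mu. \tag{8}$$
Take finitely many thresholds $t_i$. For a probability vector $\lambda$, let $\mu_\lambda=\sum_i\lambda_i\delta_{t_i}/V_{t_i}$. Each $H_t$ is concave and continuous, so the minimax theorem and (8) give
$$\max_P\min_i\frac{H_{t_i}(P)}{V_{t_i}}=\min_\lambda V_{\mu_\lambda}\ge\frac1{3+3\Lambda}.$$
By compactness, one mechanism satisfies $H_t(P)\ge V_t/(3+3\Lambda)$ for all $t$. Now integrate, and use $\int V_t\,d\mu\ge V_\mu$ and $\Lambda\le1+\ln k$. ∎

*Proof (Theorem 1).* By Theorem 6, only the running time remains.

The RCAR vector satisfies $q_x\ge p_x\ge\delta$. If $x$ shares a message with another outcome, then also $1-q_x\ge\delta$. For all other outcomes $q_x=1$, and we keep this value. The objective $\sum_xp_x\ln q_x$ is $\delta$-strongly concave on $(0,1]^{\mathcal X}$. So the ellipsoid method [7] finds, in polynomial time, a rational $\hat q$ within $\delta/10$ of $q$ in each coordinate. For the outcomes with $q_x<1$, the value $\hat q_x-\delta/10$ is at most $q_x$, and its odds are at least $2/3$ of those of $q_x$. By Lemma 3, this gives a normalizer.

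The minimizers $I_t$ are nested, so the concave piecewise linear function $F$ has at most $|\mathcal R|+1$ pieces. Repeatedly intersecting its supporting lines finds all breakpoints with $O(|\mathcal R|)$ minimizations of $F_t$ [3]. On the interior of each piece, $I_t$ is constant. Submodular functions can be minimized in polynomial time [7], so we obtain $r$ in polynomial time.

Both $v$ and $g$ are explicit sums of maxima of linear functions. Thus step 2 is a linear program, and (7) describes $\mathcal B_J$ by polynomially many linear constraints. For step 3, introduce variables $c_\ell\ge0$ with $c_\ell\ge1-\theta G_\ell\Omega_{w^*}(\ell)$, and replace $\max_{w\in\mathcal B_J}\sum_\ell w_\ell G_\ell c_\ell$ by its dual. The result is one linear program of polynomial size. Its variables $u_\ell$ give the witnesses $s^*_\ell=u_\ell/w^*_\ell$, where we take $s_\ell^*=1$ if $w^*_\ell=0$. There are $O(1+\log(1/\delta))$ levels, and steps 4 and 5 are elementary. ∎

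In the remaining proofs we give the outcomes unnormalized weights, which does not affect any ratio. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with the message structure fixed. They are uniform over strategies and mechanisms.

*Proof (Theorem 2).* Let $f$ range over the $d^3$ polynomials over $\mathbb F_d$ of degree at most three with zero constant term. Identify $\mathbb F_d$ with $\{0,\dots,d-1\}$, and put
$$I_f=\{2da+f(a):1\le a\le d-1\}.$$
Each index that occurs belongs to exactly $d^2$ of these sets. Indices that come from different values of $a$ differ by more than $d$. For $f\ne f'$, the polynomial $f-f'$ is nonconstant, so it takes each value at most three times. Consequently,
$$\sum_{i\in I_f}\ \sum_{\substack{i'\in I_{f'}\\ i'\le i}}2^{i'-i}\le6+d^22^{-d}\le7\quad(f'\ne f),\qquad \sum_{i\in I_f}\ \sum_{\substack{i'\in I_f\\ i'<i}}2^{i'-i}\le1. \tag{9}$$

Let $t_i=\varepsilon^i$. There is one outcome $z$ of weight 1. For each $f$ and each $i\in I_f$, there is a separate block $T_{f,i}$ of $2^i$ outcomes, each of weight $t_i/d$. The messages are
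$$y_f=\{z\}\cup\bigcup_{i\in I_f}T_{f,i},$$
and they have size at most $4^{d^2}$. We use the losses given by $\mu_i=\delta_{t_i}/(2^it_i)$ and $\mu_f=\sum_{i\in I_f}\mu_i$.

*The minimax values are bounded.* At threshold $t_i$, shortlist $z$ and all blocks in the message whose index is at most $i$. Under $\mu_i$, the outcome $z$ pays at most 2. The other outcomes have total weight $O(\varepsilon)$, so their false alarms cost $o(1)$. The missed blocks have total weight $O(\varepsilon t_i)$, so the misses also cost $o(1)$. Thus $V_{\mu_i}\le2+o(1)$.

For $\mu_f$, use the same shortlists, but omit $T_{f,i}$ at threshold $t_i$. The extra misses cost at most $1/d$ for each $i\in I_f$. By (9), $z$ pays at most 7 in every message. Thus $V_{\mu_f}\le8+o(1)$.

*No strategy does well for all these losses.* Given a strategy, let $\alpha_{f,i}$ be the expected fraction of outcomes $x\in T_{f,i}$ with $Q_{y_f}(x)>t_i$. Counting misses for $\mu_i$, and counting false alarms for $\mu_f$ when $z$ is always reported as $y_f$, we get
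$$W_{\mu_i}\ge\frac{1-t_i}d\sum_{f:\,i\in I_f}(1-\alpha_{f,i}),\qquad W_{\mu_f}\ge\sum_{i\in I_f}\alpha_{f,i}.$$
If the average of all $\alpha_{f,i}$ is at most $1/2$, then some $i$ has $W_{\mu_i}\ge(1-t_i)d/2$. Otherwise, some $f$ has $W_{\mu_f}\ge(d-1)/2$. For small $\varepsilon$, the price is at least $(d-1)/17$ in both cases. ∎

The next two proofs use the *star problem* with integer parameters $c,N\ge2$. It has an outcome $z$ of weight 1, and messages $y_i=\{z\}\cup A_i$ for $1\le i\le N$. The sets $A_i$ are disjoint, and $A_i$ consists of $c^i$ outcomes, each of weight $\varepsilon^i$. A mechanism is determined by the probabilities $\lambda_i=P(y_i\mid z)$.

*Proof (Theorem 3).* The first claim is part of Theorem 6. For the second, take the star problem with $c=2$, and let $t=\varepsilon^i$.

Under the mechanism with $\lambda_i=1$, each outcome of $A_i$ contributes at least $(1-t)t$ to $H_t$. So $V_t\ge(1-t)t\,2^i$. For any mechanism, shortlisting $z$ and the sets $A_j$ with $j\le i$ shows that $H_t(P)\le t\sum_{j\le i}\lambda_j2^j+o(t)$. Hence
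$$\sum_{i=1}^N\frac{H_{\varepsilon^i}(P)}{V_{\varepsilon^i}}\le\sum_{i=1}^N\sum_{j\le i}\lambda_j2^{j-i}+o(1)\le2+o(1).$$
For small $\varepsilon$, one of the terms on the left is at most $3/N$. ∎

*Proof (Theorem 4).*

1. Take a star graph whose centre has weight 2 and whose $n$ leaves have weight 1, and let $t=1/2$. Naive conditioning always shortlists only the centre, at total cost $n$. Always shortlisting only the leaf costs 2.

2. Take the messages $\{z,z'\}$ and $\{z\}\cup A$, where $z$ and $z'$ have weight 1, and $A$ consists of $k-1$ outcomes of weight $\varepsilon$. The RCAR vector has $q_z=1/(2+(k-1)\varepsilon)$. Each $a\in A$ therefore has
$$q_a=\frac{1-q_z}{k-1}>t:=\frac1{2(k-1)}.$$
If $z$ is always reported by the second message, its false alarms cost $t(k-1)=1/2$. Using the shortlists $\{z,z'\}$ and $\{z\}$ instead costs at most $2t+(k-1)\varepsilon$. The ratio of these two numbers tends to $(k-1)/2$.

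3. Take the star problem with $c=N$. Every mechanism has $\lambda_i\le1/N$ for some $i$. For small $\varepsilon$, each $a\in A_i$ then has $P(a\mid y_i)>t:=N\varepsilon^i/2$. Reporting $z$ as $y_i$ shows that $W_t\ge tN^i$. Shortlisting only $z$ and the sets $A_j$ with $j<i$ gives
$$V_t\le tN^{i-1}+N^i\varepsilon^i+o(t)=(3+o(1))\,tN^{i-1}.$$
For small $\varepsilon$, the price is at least $N/4$. ∎

*Proof (Theorem 5).* The messages are $y_i=\{z,a_i,b_i\}$ for $1\le i\le N$. The weights of $z$, $a_i$ and $b_i$ are $1$, $\ s_i=\varepsilon^i$ and $s'_i=\varepsilon^{2N+1-i}$. Put $\gamma=\sqrt N$. In *task $i$*, the decision maker has three kinds of action:

- abstain, at cost 1;
- name one outcome, at cost $1/(\gamma s_i)$ if it is wrong;
- name two outcomes, at cost $1/(\gamma s'_i)$ if both are wrong.

Let $L^{(i)}(x,R)$ be the cost of an action that is optimal under $R$, with ties broken by a fixed rule. Put $L=\sum_iL^{(i)}$. These $N+1$ losses are bounded and proper, and their entropies are permutation-invariant. As before, the worst-case cost of any choice of actions bounds the minimax value from above.

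In task $i$, name $z$ on the messages $y_j$ with $j>i$, and name $z$ and $a_j$ on those with $j<i$. This costs $o(1)$. Naming $z$ on $y_i$ as well shows that $L^{(i)}$ has value at most $1/\gamma+o(1)$. If each task $i$ abstains on $y_i$ instead, then exactly one task abstains on each message. So $L$ has value at most $1+o(1)$.

Given a strategy, let $\alpha_i$ be the probability that its action for task $i$ on message $y_i$ does not name $z$. For small $\varepsilon$, its worst-case loss under $L^{(i)}$ is at least $\alpha_i$. An action that names $z$ leaves out $a_i$ or $b_i$, at a weighted cost of at least $1/\gamma$. So the loss under $L$ is at least $\sum_i(1-\alpha_i)/\gamma$.

Either some $\alpha_i\ge1/2$, or this sum is at least $\gamma/2$. In both cases, one of the losses has a ratio of at least $\gamma/2-o(1)$, which exceeds $\sqrt N/3$ for small $\varepsilon$. ∎
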